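# A short proof of quadratic termination for the Vlček–Lukšan limited-memory methods with exact line searches

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Vlček and Lukšan proved that their limited-memory variationally-derived variable metric methods minimize a strictly convex quadratic function of $N$ variables in at most $N$ iterations, provided that the line searches are exact and two vector parameters lie in prescribed subspaces. We give a short, self-contained proof under the same assumptions. It verifies an explicit formula for the direction vector, known from the conjugate gradient method, in place of the original induction on five simultaneous assertions. Under these assumptions the argument also covers additional BFGS corrections with earlier steps.

**Keywords:**
Unconstrained minimization, variable metric methods, limited-memory methods, quadratic termination, orthogonal gradients

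## 1 Introduction

This note concerns the limited-memory variable metric (VM) methods of Vlček and Lukšan [9], applied to the function
$$Q(x)=\tfrac12(x-x^*)^TG(x-x^*),$$
where $G$ is a symmetric positive definite matrix of order $N$. From an arbitrary $x_0\in\mathcal R^N$, such a method computes
$$x_{k+1}=x_k+s_k,\qquad s_k=t_kd_k,\qquad d_k=-H_kg_k,\qquad k\ge0, \tag{1.1}$$
where $g_k=\nabla Q(x_k)=G(x_k-x^*)$, and it stops at the first zero gradient. All line searches are exact, so $t_k$ is determined by
$$g_{k+1}^Td_k=0. \tag{1.2}$$
We write $y_k=g_{k+1}-g_k=Gs_k$ and $b_k=s_k^Ty_k$, and $|\cdot|$ is the Euclidean norm.

In Section 2 we recall the methods, prove the termination theorem [9, Theorem 2.7] with its original assumptions, and compare the proof with earlier ones. In Section 3 we extend it to corrected matrices. The proofs use only elementary linear algebra and do not rely on any cited result.

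## 2 Quadratic termination of the limited-memory methods

Termination of limited-memory methods is closely tied to the conjugate gradient (CG) method. See Shanno [8] for the memoryless BFGS method and Nocedal [7] for the limited-memory one. General criteria are given by Kolda, O'Leary and Nazareth [6] and by Forsgren and Odland [4].

Our proof is built on the vectors
$$u_{-1}=0,\qquad u_k=\sum_{i=0}^k\frac{g_i}{|g_i|^2},\quad k\ge0,$$
defined as long as the gradients are nonzero. It is classical that $-|g_k|^2u_k$ is the CG direction and has the same inner product with each of $g_0,\dots,g_k$, see Hestenes and Stiefel [5]. The work closest to ours is that of Ek and Forsgren. In [2] they use these facts to construct limited-memory methods. In [3] they derive the formula for the direction by requiring the iterates to minimize $Q$ on expanding subspaces, and part (a) of our proof is their calculation run backwards. Our contribution is to use this formula as the induction hypothesis for the methods of [9].

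### 2.1 The family of methods

If $r_k^Ty_k\ne0$, let $V_{r_k}=I-r_ky_k^T/r_k^Ty_k$. This matrix does not change when $r_k$ is multiplied by a nonzero number.

Fix an integer $m\ge1$ and positive numbers $\zeta_k,\varrho_k,\gamma_k$, $k\ge0$. The matrices in (1.1) are
$$H_0=I,\qquad H_{k+1}=U_{k+1}U_{k+1}^T+\zeta_kV_{q_k}V_{q_k}^T,\quad k\ge0, \tag{2.1}$$
where $U_k$ has $N$ rows and $\min(k,m)$ columns, and
$$U_1=\sqrt{\frac{\varrho_0}{b_0}}\,s_0,\qquad U_{k+1}U_{k+1}^T=\frac{\varrho_k}{b_k}s_ks_k^T+\gamma_kV_{p_k}U_kP_kU_k^TV_{p_k}^T,\quad k>0. \tag{2.2}$$
Here $P_k=I$ for $k<m$. For $k\ge m$ we have $P_k=I-z_kz_k^T/z_k^Tz_k$, with $z_k\in\mathcal R^m$ and $z_k^Tz_k=(\varrho_k/\gamma_k)b_k$. The vector parameters satisfy $q_0=s_0$ and, for $k>0$,
$$p_k\in\operatorname{range}([U_k,s_k]),\quad q_k\in\operatorname{span}\{s_k,U_kU_k^Ty_k\},\quad p_k^Ty_k\ne0,\quad q_k^Ty_k\ne0. \tag{2.3}$$
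These are exactly the assumptions of [9, Theorem 2.7]. We need only one property of update (2.2).

**Lemma 2.1.** *Whenever $U_k$ is defined, its columns lie in $\operatorname{span}\{s_0,\dots,s_{k-1}\}$.*

**Proof.** This is clear for $U_1$. The columns of $V_{p_k}U_k$ differ from those of $U_k$ by multiples of $p_k$. Hence (2.2) and (2.3) give
$$\operatorname{range}(U_{k+1})=\operatorname{range}(U_{k+1}U_{k+1}^T)\subset\operatorname{range}([U_k,s_k]),$$
and the assertion follows by induction. □

### 2.2 The termination theorem

**Theorem 2.1.** *Apply method (1.1) to $Q$, with exact line searches (1.2) and with matrices and parameters as in Section 2.1. Then $g_{\bar k}=0$ and $x_{\bar k}=x^*$ for some $\bar k\le N$. The preceding gradients are mutually orthogonal and, with $\zeta_{-1}=1$,*
$$d_k=-\zeta_{k-1}|g_k|^2u_k,\qquad 0\le k<\bar k. \tag{2.4}$$

**Proof.** We show by induction that, as long as $g_0,\dots,g_k$ are nonzero, they are mutually orthogonal and $d_0,\dots,d_k$ are given by (2.4). This suffices, since $\mathcal R^N$ does not contain $N+1$ nonzero orthogonal vectors and $\nabla Q$ vanishes only at $x^*$.

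For $k=0$ the claim is $d_0=-g_0$. Suppose that it holds up to $k$. Orthogonality gives
$$u_k^Tg_i=1,\qquad 0\le i\le k. \tag{2.5}$$
In particular $g_k^Td_k<0$. Thus $t_k=-g_k^Td_k/d_k^TGd_k>0$ and $b_k=s_k^TGs_k>0$, so $H_{k+1}$ is defined. The same holds at the earlier steps, so each $s_i$, $i\le k$, is a nonzero multiple of $u_i$. Let $g_{k+1}\ne0$.

(a) *The new gradient.* For $i<k$, (2.5) gives $u_k^Ty_i=1-1=0$. By the symmetry of $G$,
$$s_i^Ty_k=s_k^Ty_i=0,\qquad i<k. \tag{2.6}$$
For these $i$ we also have $s_i^Tg_k=0$, because $s_i$ is a combination of $g_0,\dots,g_i$. Adding this to (2.6), and using (1.2) for $i=k$, we obtain
$$s_i^Tg_{k+1}=0,\qquad i\le k. \tag{2.7}$$
So $g_{k+1}$ is orthogonal to $u_0,\dots,u_k$, and hence to every $g_i=|g_i|^2(u_i-u_{i-1})$, $i\le k$.

(b) *The new direction.* By Lemma 2.1, relation (2.7) gives $U_{k+1}^Tg_{k+1}=0$, and (2.6) gives $U_k^Ty_k=0$ if $k>0$. Therefore $q_k$ is a nonzero multiple of $u_k$, by (2.3) or by $q_0=s_0$. Since $u_k^Ty_k=0-1=-1$, we have $V_{q_k}=I+u_ky_k^T$. Using $u_k^Tg_{k+1}=0$ and $y_k^Tg_{k+1}=|g_{k+1}|^2$, we get
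$$\begin{aligned}
H_{k+1}g_{k+1}&=\zeta_k(I+u_ky_k^T)(I+y_ku_k^T)g_{k+1}\\
&=\zeta_k\left(g_{k+1}+|g_{k+1}|^2u_k\right)=\zeta_k|g_{k+1}|^2u_{k+1},
\end{aligned} \tag{2.8}$$
which is (2.4) for $k+1$. □

The vector $u_k$ depends only on the gradients. By (2.4), the iterates on $Q$ are therefore those of the CG method, for every $m$ and all parameters admitted in Section 2.1.

### 2.3 Relationship to earlier proofs

The proof in [9] carries five assertions through its induction: orthogonality of the gradient to earlier directions, its orthogonality to all matrices $U_i$ formed so far, descent, conjugacy of the directions, and a two-term relation between gradients and directions. The second assertion needs an inner induction at every step. Conjugacy is checked separately for the latest direction and for the older ones, the latter by means of the two-term relation.

With the explicit direction, the single identity (2.5) yields descent, all conjugacy relations (2.6), and the denominator in $V_{q_k}$. None of these has to be carried as a hypothesis, and the case distinction for conjugacy disappears. The limited-memory update is dealt with once, in Lemma 2.1, which uses neither the line search nor the form of $Q$.

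Another route to termination is to match a method step by step with the CG method and then quote the orthogonality and termination theorems of [5]. This is done in [2] and [4], and recently for the limited-memory BFGS method in [1, Theorem 4.1]. For the present family that route would still need Lemma 2.1 and a calculation like (b), in addition to the CG theorems. Here (2.5) and the few lines of (a) replace those theorems. No auxiliary sequence of CG iterates or subspace minimizers is needed.

## 3 Corrected matrices

In [9, Section 3], matrix (2.1) is modified before use by BFGS corrections
$$M\ \mapsto\ \frac{\varrho_i}{b_i}s_is_i^T+V_{s_i}MV_{s_i}^T, \tag{3.1}$$
first with $i=k-1$ and then with $i=k$. The termination theorem in [9] is stated without them. They can be included by the usual calculation for limited-memory BFGS products (compare [1], [7]).

**Corollary 3.1.** *Under the assumptions of Theorem 2.1, modify the method as follows. Before computing $d_{k+1}$, apply to the matrix $H_{k+1}$ of (2.1) any finite sequence of corrections (3.1) with indices $0\le i\le k$. Then all conclusions of Theorem 2.1 remain true.*

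**Proof.** Lemma 2.1 is unaffected, and the induction step uses the form of $H_{k+1}$ only in (2.8). At that point $g_0,\dots,g_{k+1}$ are nonzero and mutually orthogonal, so $y_i^Tu_{k+1}=1-1=0$ for $i\le k$. If $Mg_{k+1}=cu_{k+1}$, then (2.7) gives
$$\left(\frac{\varrho_i}{b_i}s_is_i^T+V_{s_i}MV_{s_i}^T\right)g_{k+1}=V_{s_i}Mg_{k+1}=cV_{s_i}u_{k+1}=cu_{k+1}.$$
Thus each correction preserves the value of $H_{k+1}g_{k+1}$ found in (2.8). □

Like the original theorem, both results require (2.3). The choice $q_k=s_k-\sigma y_k$ with $\sigma\ne0$, used in some experiments of [9], need not satisfy this condition, and we make no claim about it.
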